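# Minimax In-Network Estimation Over Noisy Links: An Effective-Resistance Law

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper studies the best accuracy that in-network processing can deliver over noisy, power-limited links. A static Gaussian parameter of dimension $p$ is observed linearly by a strongly connected network, and the sensing and link noises are known only to be white and conditionally zero mean. Regard each signal-to-noise ratio (SNR) as an electrical conductance, and let $r_j$ be the effective resistance between sensor $j$ and the source. For every deterministic protocol, including coded and interactive ones, the worst-case mean-square error at sensor $j$ after $t$ samples is at least $(1-o(1))p^2r_j/t$. A linear recursion attains this value at all sensors simultaneously when $p=1$ or the regressors are white. For nonsingular colored regressors, it is optimal within their eigenvalue spread. The least favorable noise is uncorrelated with the parameter, but not independent of it. For linear protocols, the optimal asymptotic error covariances are characterized for general regressors, and this result also holds under independent Gaussian noise. For distributed averaging, exact asymptotic values are obtained for the minimax error at a designated sensor and for the best network-average error of linear protocols.**

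***Index Terms*—Distributed estimation, effective resistance, minimax estimation, noisy links, wireless sensor networks (WSNs).**

## I. Introduction

Sensors in an ad hoc wireless sensor network (WSN) improve their estimates by exchanging messages with their neighbors. These messages have limited power and arrive corrupted by noise. How much of the benefit of cooperation survives, and which algorithm retains the most, are basic design questions.

Many algorithms are known to tolerate link noise. The method of multipliers was used for this purpose in [21], and led to the distributed least mean-square (D-LMS) algorithm of Schizas, Mateos, and Giannakis [20]. They proved stochastic stability for temporally and spatially uncorrelated link noise of unspecified density. Mean-square analyses followed for recursive least-squares [15] and diffusion [24]. Consensus-plus-innovations estimators are asymptotically normal over imperfect links [11]. They reach the centralized variance over ideal links, through a separation of time scales that link noise rules out [10]. Averaging over noisy links is treated in [16], [18], and [22]. These works do not identify the best error constant that a given power budget allows.

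Limits valid for all algorithms have been studied for channels of known law. Bounds for function computation appear in [23]. With exact measurements and independent Gaussian link noise, coding makes the error decay exponentially [13]. Among memoryless noises of given covariance, the Gaussian is least favorable for networks that convey long source sequences [1]. Optimality of uncoded transmission is known in special settings, such as a symmetric multiple-access network [9] and single links facing a power-limited jammer [4].

The present paper keeps the second-order noise description of [20], assumes a static Gaussian parameter, and optimizes over all deterministic protocols. Its contributions are as follows.

1. A finite-horizon lower bound on the worst-case error of every protocol is given in terms of an effective resistance. A linear recursion meets it asymptotically when $p=1$ or the regressors are white. In these cases, uncoded processing is asymptotically minimax optimal on every strongly connected network (Propositions 1 and 2).
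2. For general regressors, the same recursion attains all optimal asymptotic error covariances of linear protocols (Proposition 3).
3. For averaging independent Gaussian values, the minimax error at a designated sensor and the best network-average error of linear protocols are found to first order (Proposition 4).

Effective resistance is known to give the variance of the best linear estimator from relative measurements [3], and related laws limit local linear feedback on lattices [2]. In those problems the measurements or the form of the dynamics are prescribed. Here the sensors choose what to transmit.

Section II states the problem. Section III develops and analyzes the algorithm, and Section IV establishes the limits. Section V concludes, and proofs are given in the Appendix.

*Notation:* Bold uppercase and lowercase letters denote matrices and column vectors. The symbols $\otimes$, $(\cdot)^\dagger$, $\mathrm{tr}$, and $\mathrm{bdiag}$ denote Kronecker product, pseudoinverse, trace, and block diagonal matrix. The 2-norm is $\|\cdot\|$, the Frobenius norm is $\|\cdot\|_F$, and $\succeq$ is the semidefinite order. The $j$th canonical vector is $\mathbf e_j$, the all-ones vector is $\mathbf 1$, and $e$ is the base of natural logarithms.

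## II. Preliminaries and Problem Statement

Consider $J$ sensors and a set of directed links, where $\ell=(i,k)$ carries signals from sensor $i$ to sensor $k$. All signals are scaled so that each noise sample has unit variance. The power budget $P_\ell>0$ of link $\ell$ is therefore its SNR per sampling period.

**a1)** *The graph is strongly connected.*

**a2)** *The parameter is $\mathbf s_0\sim\mathcal N(\mathbf 0,\mathbf I_p)$, and sensor $j$ observes*

$$x_j(t)=\mathbf h_j^T(t)\mathbf s_0+\epsilon_j(t),\qquad t=1,2,\ldots \tag{1}$$

*The regressors are fixed sequences with $t^{-1}\sum_{\tau\le t}\mathbf h_j(\tau)\mathbf h_j^T(\tau)\to\mathbf R_{h_j}$ and $\sum_j\mathbf R_{h_j}\succ\mathbf 0$.*

These limits exist for almost every realization of stationary ergodic regressors with finite second moments. The regressors are called *white* if each $\mathbf R_{h_j}$ is a multiple of $\mathbf I_p$. The multiple may vary across sensors and may be zero.

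A *protocol* of horizon $t$ prescribes a finite schedule of scalar transmissions, interleaved with the $t$ sampling instants. There is no limit on their number. Each transmitted value is a deterministic Borel function of the sender's *view*, meaning its observations and receptions so far. The receiver obtains that value plus one noise sample. At the end, sensor $j$ outputs a Borel function $\hat{\mathbf s}_j$ of its view.

All these functions may depend on the graph, the horizon, and the regressors of the entire network. The protocol is *linear* if they are linear in the view. With zero initialization, this includes D-LMS, diffusion LMS, and linear consensus-plus-innovations.

Let $\mathbf n$ collect all observation and link noise samples.

**a3)** *The joint law of $(\mathbf s_0,\mathbf n)$ satisfies*

$$E[\mathbf n\mid\mathbf s_0]=\mathbf 0,\qquad E[\mathbf n\mathbf n^T]=\mathbf I. \tag{2}$$

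A protocol is *feasible* if, under every such law, the expected energy sent over each link $\ell$ is at most $tP_\ell$. The minimax mean-square error (MSE) of sensor $j$ is

$$\mathsf D_j(t):=\inf_{\text{feasible protocols}}\ \sup_{\text{laws in a3)}}E\|\hat{\mathbf s}_j-\mathbf s_0\|^2. \tag{3}$$

Asymptotic statements refer to a fixed network and $t\to\infty$.

The answer involves a resistor network. Replace each link by an undirected resistor of conductance $P_\ell$. Add a source node $0$, joined to each sensor $j$ by the conductance $\mathrm{tr}\,\mathbf R_{h_j}$, which is its sensing SNR. Put $\mathbf b_\ell:=\mathbf e_i-\mathbf e_k$ and $\mathbf S:=\mathrm{diag}(\mathrm{tr}\,\mathbf R_{h_j})$. The Laplacian and the effective resistance between $j$ and the source are

$$\mathbf L:=\sum_\ell P_\ell\mathbf b_\ell\mathbf b_\ell^T,\qquad r_j:=[(\mathbf S+\mathbf L)^{-1}]_{jj}. \tag{4}$$

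*Remark 1 (Scope of the Noise Model):* Assumption a3) includes additive white Gaussian noise (AWGN), but does not require independence. The lower bounds for nonlinear protocols use this freedom. Their least favorable law depends on the protocol, and couples the noise samples with each other and with $\mathbf s_0$. These bounds do not apply if the noise is known to be AWGN, and they do not cover random keys independent of the noise. The error and power of a linear protocol are the same under all laws in a3), so every statement about linear protocols holds under AWGN.

## III. The RM-LS Algorithm

This section develops a returned-multiplier least-squares (RM-LS) algorithm, which treats each noisy reception as a measurement shared by both ends of the link.

### A. Algorithm Construction

Assign a $p\times p$ gain $\mathbf G_\ell$ to each link, and set $\mathbf C_\ell:=\mathbf G_\ell^T\mathbf G_\ell$. Sensor $j$ maintains an auxiliary vector $\mathbf z_j(t)$, whose running average is its estimate:

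$$\mathbf s_j(t):=\frac1t\sum_{\tau\le t}\mathbf z_j(\tau). \tag{5}$$

On link $\ell=(i,k)$, sensor $i$ sends $\mathbf G_\ell\mathbf z_i(t)$, which arrives with noise $\boldsymbol\eta_\ell(t)$. Sensor $k$ updates the multiplier

$$\mathbf v_\ell(t)=\mathbf v_\ell(t-1)+[\mathbf G_\ell\mathbf z_i(t)+\boldsymbol\eta_\ell(t)]-\mathbf G_\ell\mathbf z_k(t). \tag{6}$$

Starting from $\mathbf v_\ell(0)=\mathbf 0$, this gives

$$\mathbf v_\ell(t)=t\,\mathbf G_\ell(\mathbf s_i(t)-\mathbf s_k(t))+\sum_{\tau\le t}\boldsymbol\eta_\ell(\tau). \tag{7}$$

Now consider the cost

$$\frac12\sum_{\tau\le t}\Big[\sum_j\big(x_j(\tau)-\mathbf h_j^T(\tau)\mathbf s_j\big)^2+\sum_{\ell=(i,k)}\|\mathbf G_\ell(\mathbf s_i-\mathbf s_k)+\boldsymbol\eta_\ell(\tau)\|^2\Big]. \tag{8}$$

When all $\mathbf s_j=\mathbf s_0$, its residuals are exactly the white noise samples. No sensor knows these samples. However, (7) shows that the gradient of (8) at the current estimates can be computed locally, provided both ends of each link know its multiplier.

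Returning the multiplier takes little power, because its size is only of order $\sqrt t$. Fix a path of $d_\ell$ hops from $k$ to $i$, and let $\rho_\ell(t):=t^{-1/(8d_\ell)}$. Sensor $k$ sends $\rho_\ell(t)t^{-1/2}\mathbf v_\ell(t)$. Each intermediate sensor forwards $\rho_\ell(t)$ times what it hears. Sensor $i$ multiplies its reception by $t^{5/8}$ and obtains $\hat{\mathbf v}_\ell(t)$, which equals $\mathbf v_\ell(t)$ plus noise. With bidirectional links, $d_\ell=1$.

Let $\boldsymbol\Phi_j(t):=\sum_{\tau\le t}\mathbf h_j(\tau)\mathbf h_j^T(\tau)$ and $\boldsymbol\psi_j(t):=\sum_{\tau\le t}\mathbf h_j(\tau)x_j(\tau)$. With $\mu_t:=\mu t^{-3/4}$ and any $\mu>0$, the update is

$$\mathbf z_j(t+1)=\mathbf s_j(t)-\mu_t\Big[\boldsymbol\Phi_j(t)\mathbf s_j(t)-\boldsymbol\psi_j(t)+\sum_{\ell\text{ out of }j}\mathbf G_\ell^T\hat{\mathbf v}_\ell(t)-\sum_{\ell\text{ into }j}\mathbf G_\ell^T\mathbf v_\ell(t)\Big]. \tag{9}$$

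> **Algorithm 1: RM-LS**
>
> Initialize $\mathbf z_j(1)=\mathbf 0$ and $\mathbf v_\ell(0)=\mathbf 0$. For $t=1,2,\ldots$:
>
> 1. All sensors: update $\boldsymbol\Phi_j(t)$, $\boldsymbol\psi_j(t)$, and $\mathbf s_j(t)$.
> 2. All links $\ell=(i,k)$: send $\mathbf G_\ell\mathbf z_i(t)$ and apply (6).
> 3. All links: return the multiplier to obtain $\hat{\mathbf v}_\ell(t)$.
> 4. All sensors: apply (9).

*Remark 2 (Relation to Earlier Algorithms):* Accumulating disagreement in an exchanged multiplier comes from [20] and [21]. Local correlation sums are used in [15], iterate averaging is standard [17], and the economy of sending residuals goes back to [19]. The particular combination here makes the multiplier an exact gradient term of (8), while the return traffic uses vanishing power. No matrices are inverted or exchanged.

### B. Performance Analysis

Define

$$\mathbf M:=\mathrm{bdiag}(\mathbf R_{h_1},\ldots,\mathbf R_{h_J})+\sum_\ell\mathbf b_\ell\mathbf b_\ell^T\otimes\mathbf C_\ell, \tag{10}$$

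and let $\tilde{\mathbf s}(t)$ stack the errors $\mathbf s_j(t)-\mathbf s_0$. The following is proved in Appendix A.

**Proposition 1:** *Under a1)–a3), if $\mathbf M\succ\mathbf 0$, then RM-LS satisfies*

$$\lim_{t\to\infty}t\,E[\tilde{\mathbf s}(t)\tilde{\mathbf s}^T(t)]=\mathbf M^{-1}. \tag{11}$$

*The expected energy sent over link $\ell$ during period $t$, including return traffic, tends to $\mathrm{tr}\,\mathbf C_\ell$.*

In particular, RM-LS is feasible for all large $t$ whenever $\mathrm{tr}\,\mathbf C_\ell<P_\ell$ on every link. For white regressors and $\mathbf C_\ell=(P_\ell/p)\mathbf I_p$, we have $\mathbf M=p^{-1}(\mathbf S+\mathbf L)\otimes\mathbf I_p$. The MSE of sensor $j$ is then $(1+o(1))p^2r_j/t$.

### C. Numerical Example

Take a ring with $p=1$, $h_j(t)=1$, and SNR $P$ in each direction. The figures below are limits of $t\cdot\mathrm{MSE}$, first as $t\to\infty$ and then as $J\to\infty$. RM-LS gives $(1+8P)^{-1/2}$.

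For consensus-plus-innovations with innovation gain $a/t$, $a>1/2$, and consensus gain $b/t$, $b\ge0$, the covariance formula of [11] gives

$$\frac{a^2+2b^2/P}{\sqrt{(2a-1)(2a-1+8b)}}\ \ge\ (1+2.2\sqrt P)^{-1/2}.$$

The inequality uses $2a-1\le\min(a^2,32a^3/27)$ and $a^3y\le(3\sqrt3/16)(a^2+y^2)^2$, with $y=b\sqrt{2/P}$. At $P=10^3$, every such tuning gives at least $0.119$, whereas RM-LS gives $0.0112$. The ratio is unbounded as $P$ grows.

## IV. Fundamental Limits

### A. Minimax Analysis

Fix a protocol, and consider its *noise-free run* with $\mathbf s_0=\boldsymbol\theta$ and $\mathbf n=\mathbf 0$. Let $\mathbf u_\ell(\boldsymbol\theta)$ list everything sent over link $\ell$, and let $\boldsymbol\phi_j(\boldsymbol\theta)$ be the output of sensor $j$. Treat the observations of sensor $k$ as a *sensing link* $(0,k)$ that carries $\mathbf u_{(0,k)}(\boldsymbol\theta):=[\mathbf h_k^T(\tau)\boldsymbol\theta]_{\tau\le t}$.

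The first lemma splices different runs together. It adapts the indistinguishability arguments used for arbitrarily varying channels [7] and fault-tolerant consensus [8] (see Appendix B).

**Lemma 1:** *Given $\boldsymbol\theta_0,\ldots,\boldsymbol\theta_J$, let $\mathbf n^*$ have the block*

$$\mathbf n_\ell^*:=\mathbf u_\ell(\boldsymbol\theta_k)-\mathbf u_\ell(\boldsymbol\theta_i) \tag{12}$$

*on each communication or sensing link $\ell=(i,k)$. If $\mathbf s_0=\boldsymbol\theta_0$ and $\mathbf n=\mathbf n^*$, then every sensor $j$ outputs $\boldsymbol\phi_j(\boldsymbol\theta_j)$.*

The next lemma embeds such a splice, as a rare event, in a white noise law (see Appendix C). It allows any linear target $\mathbf Q\mathbf s_0$.

**Lemma 2:** *Let $\boldsymbol\theta_0,\ldots,\boldsymbol\theta_J$ be jointly distributed with $\mathcal N(\mathbf 0,\mathbf I_p)$ marginals. If $E[\mathbf n^*\mathbf n^{*T}]\preceq\Lambda\mathbf I$ with $\Lambda>0$, then there is a law in a3) under which, for all $j$,*

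$$E\|\hat{\mathbf s}_j-\mathbf Q\mathbf s_0\|^2\ge\frac{\Lambda}{(\Lambda+2)^2}\,E\|\mathbf Q(\boldsymbol\theta_j-\boldsymbol\theta_0)\|^2. \tag{13}$$

It remains to find parameter values that are far apart, yet whose waveforms differ little in every fixed direction. Appendix D shows that this is possible for any modulation.

**Lemma 3:** *Let $\boldsymbol\theta\sim\mathcal N(\mathbf 0,\mathbf I_p)$, and let $\mathbf u$ be a Borel map into any Euclidean space with $E\|\mathbf u(\boldsymbol\theta)\|^2\le c$, where $c>0$. There is a jointly distributed $\boldsymbol\theta'\sim\mathcal N(\mathbf 0,\mathbf I_p)$ such that $\Delta\mathbf u:=\mathbf u(\boldsymbol\theta')-\mathbf u(\boldsymbol\theta)$ satisfies*

$$E[\Delta\mathbf u\,\Delta\mathbf u^T]\preceq\frac{2c}{ep}\mathbf I,\qquad E\|\boldsymbol\theta'-\boldsymbol\theta\|^2\ge\frac{2p}{e}. \tag{14}$$

Applying Lemma 3 across a random equipotential cut of the resistor network yields the main result (see Appendix E). The two factors of $e$ cancel in the leading term.

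**Proposition 2:** *Let a1) and a2) hold.*

*i) Consider any protocol whose noise-free energies satisfy $E\|\mathbf u_\ell(\mathbf s_0)\|^2\le c_\ell$, with $c_\ell>0$ on communication links. Put $c_{(0,k)}:=\sum_{\tau\le t}\|\mathbf h_k(\tau)\|^2$, and suppose these are not all zero. Let $r$ be the effective resistance between $j$ and $0$ for the conductances $c_\ell$. Then some law in a3) gives*

$$E\|\hat{\mathbf s}_j-\mathbf s_0\|^2\ge\frac{p^2r}{(1+epr)^2}. \tag{15}$$

*Consequently, $\liminf_t t\,\mathsf D_j(t)\ge p^2r_j$.*

*ii) If $\chi\ge1$ and $\mathbf R_{h_k}\succeq(\chi p)^{-1}(\mathrm{tr}\,\mathbf R_{h_k})\mathbf I_p$ for all $k$, then $\limsup_t t\,\mathsf D_j(t)\le\chi p^2r_j$. In particular, if $p=1$ or the regressors are white, then*

$$\lim_{t\to\infty}t\,\mathsf D_j(t)=p^2r_j,\qquad j=1,\ldots,J. \tag{16}$$

*In that case, RM-LS with $\mathbf C_\ell=(1-\delta)(P_\ell/p)\mathbf I_p$ approaches all $J$ limits simultaneously as $\delta\downarrow0$.*

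If every $\mathbf R_{h_k}$ is nonsingular, as in [20], one may take $\chi$ to be the largest of their condition numbers. Since $[\mathbf A^{-1}]_{jj}\ge1/[\mathbf A]_{jj}$ for $\mathbf A\succ\mathbf 0$, part i) also gives a local bound.

**Corollary 1:** *Under a1) and a2),*

$$\liminf_{t\to\infty}t\,\mathsf D_j(t)\ge\frac{p^2}{\mathrm{tr}\,\mathbf R_{h_j}+\sum_{\ell\text{ incident to }j}P_\ell}.$$

Thus, with bounded degrees and SNRs, the minimax error constant stays bounded away from zero however many sensors are added. With identical sensors, the centralized constant decreases as $1/J$.

*Remark 3 (Link Directions and Bridge Sensors):* The matrix $\mathbf L$ depends only on the sum of the SNRs in the two directions between each pair of sensors. In (16), a sensor with an arbitrarily weak transmitter can therefore rely on the power of its neighbor. A similar sum appears in an error exponent for a single link with noisy feedback [12]. Restricting exchanges to links incident to the bridge sensors of [20] deletes the other resistors, and (16) then gives the exact asymptotic cost of that restriction.

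### B. Linear Protocols

For linear protocols, exact optimality needs no whiteness assumption on the regressors (see Appendix F).

**Proposition 3:** *Under a1)–a3), take a feasible linear protocol for each horizon $t$, and let $\mathbf K(t)$ be the second-moment matrix of its stacked errors. For every finite limit point $\mathbf K$ of $t\mathbf K(t)$, there are matrices $\mathbf C_\ell\succeq\mathbf 0$ with $\mathrm{tr}\,\mathbf C_\ell\le P_\ell$ such that*

$$\begin{bmatrix}\mathbf K&\mathbf I\\ \mathbf I&\mathbf M\end{bmatrix}\succeq\mathbf 0, \tag{17}$$

*where $\mathbf M$ is given by (10). Equivalently, $\mathbf M\succ\mathbf 0$ and $\mathbf K\succeq\mathbf M^{-1}$.*

By Proposition 1, feasible versions of RM-LS approach every such $\mathbf M^{-1}$.

*Remark 4 (Optimal Weights):* The design of the consensus weights of D-LMS is raised in [20, Remark 6]. For a static parameter, Propositions 1 and 3 solve the asymptotic design problem over the larger class of all linear protocols. One minimizes the desired weighted trace of $\mathbf K$ subject to (17) and the budgets, which is a semidefinite program.

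### C. Distributed Averaging

Now replace a2) by the following setting. There are $J\ge2$ sensors and $\mathbf s_0\sim\mathcal N(\mathbf 0,\mathbf I_J)$. Sensor $k$ knows $[\mathbf s_0]_k$ exactly and observes nothing else. The target is $J^{-1}\mathbf 1^T\mathbf s_0$, and all noise is link noise. Define

$$r_{jk}:=(\mathbf e_j-\mathbf e_k)^T\mathbf L^\dagger(\mathbf e_j-\mathbf e_k),\qquad\bar r_j:=\frac1{J^2}\sum_kr_{jk}. \tag{18}$$

The following is proved in Appendix G.

**Proposition 4:** *Consider the averaging problem under a1).*

*i) There is a constant $\kappa$, depending only on the network and its SNRs, such that for every feasible protocol a single law in a3) gives $\mathrm{MSE}_j\ge t\bar r_j/(t+\kappa)^2$ at all sensors.*

*ii) The minimax MSE at any designated sensor $j$ is $(1+o(1))\bar r_j/t$.*

*iii) For every $\delta>0$, one linear protocol, feasible for large $t$, has $\limsup_t t\,\mathrm{MSE}_j\le2\bar r_j+\delta$ at all sensors. Moreover,*

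$$\inf_{\text{feasible linear protocols}}\ \frac1J\sum_j\mathrm{MSE}_j=(1+o(1))\,\frac{4\,\mathrm{tr}\,\mathbf L^\dagger}{J^2\,t}. \tag{19}$$

## V. Concluding Remarks

When noise is specified only through a3), effective resistance limits the worst-case accuracy of every deterministic protocol. The limit is asymptotically exact for scalar parameters, for white regressors, and for averaging at a designated sensor. In each case, a linear recursion with returned multipliers attains it.

Two gaps remain for nonlinear protocols. For colored regressors, the minimax constant is determined only within the factor $\chi$. For the network-average error in averaging, it is determined within a factor of two. Time-varying parameters have not been treated.

## Appendix

### A. Proof of Proposition 1

Put $\mathbf w(t):=t\tilde{\mathbf s}(t)$, and let $\mathbf B$ have block rows $\mathbf b_\ell^T\otimes\mathbf G_\ell$. Symbols without a sensor or link index denote stacked vectors. Define

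$$\mathbf M_t:=t^{-1}\mathrm{bdiag}(\boldsymbol\Phi_j(t))+\mathbf B^T\mathbf B,\qquad\boldsymbol\zeta(t):=\sum_{\tau\le t}\Big([\mathbf h_j(\tau)\epsilon_j(\tau)]_{j=1}^J-\mathbf B^T\boldsymbol\eta(\tau)\Big).$$

By a2), $\mathbf M_t\to\mathbf M$. By a3), $\boldsymbol\zeta$ has uncorrelated increments and $E[\boldsymbol\zeta(t)\boldsymbol\zeta^T(t)]=t\mathbf M_t$. Substituting (1) and (7) into (9) gives

$$\mathbf z(t+1)-\mathbf 1\otimes\mathbf s_0=t^{-1}\mathbf w(t)-\mu_t[\mathbf M_t\mathbf w(t)-\boldsymbol\zeta(t)+\boldsymbol\nu(t)]. \tag{20}$$

Here $\boldsymbol\nu(t)$ is linear in the return noise of period $t$, and $E\|\boldsymbol\nu(t)\|^2=O(t^{5/4})$.

By (5), the left side of (20) equals $\mathbf w(t+1)-\mathbf w(t)$. Hence $\mathbf d(t):=\mathbf w(t)-\mathbf M^{-1}\boldsymbol\zeta(t)$ obeys

$$\begin{aligned}\mathbf d(t+1)={}&[(1+t^{-1})\mathbf I-\mu_t\mathbf M_t]\mathbf d(t)+[t^{-1}\mathbf I-\mu_t(\mathbf M_t-\mathbf M)]\mathbf M^{-1}\boldsymbol\zeta(t)\\&-\mu_t\boldsymbol\nu(t)-\mathbf M^{-1}[\boldsymbol\zeta(t+1)-\boldsymbol\zeta(t)].\end{aligned} \tag{21}$$

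Let $\lambda:=\lambda_{\min}(\mathbf M)/2$. Since $\mu_t\to0$ and $t\mu_t\to\infty$, the four terms behave as follows.

- The matrix in the first has norm at most $1-\lambda\mu_t$ for large $t$.
- The second has root-mean-square size $\mu_t\,o(\sqrt t)$.
- The third has mean square $O(t^{-1/4})$.
- The fourth has mean square $\mathrm{tr}\,\mathbf M^{-1}+\gamma(t+1)-\gamma(t)$, where $\gamma(t):=t\,\mathrm{tr}[\mathbf M^{-1}(\mathbf M_t-\mathbf M)\mathbf M^{-1}]=o(t)$.

The last two terms involve new noise samples, so they are uncorrelated with each other and with the first two. Set $q(t):=E\|\mathbf d(t)\|^2-\gamma(t)$. Apply $((1-x)A+xB)^2\le(1-x)A^2+xB^2$, with $x=\lambda\mu_t$, to the first two terms. Since constants are $\mu_t\,o(t)$, we obtain

$$q(t+1)\le(1-\lambda\mu_t)q(t)+\lambda\mu_t\,o(t).$$

For any $\delta>0$ and all large $t$, it follows that

$$q(t+1)-\delta(t+1)\le(1-\lambda\mu_t)(q(t)-\delta t).$$

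Thus $q(t)-\delta t$ is bounded above for every $\delta>0$, and $E\|\mathbf d(t)\|^2=o(t)$. Therefore $t^{-1}E[\mathbf w(t)\mathbf w^T(t)]\to\mathbf M^{-1}$, which is (11).

The right side of (20) now has mean square $O(t^{-1/4})$. The forward energy on link $\ell$ therefore tends to $E\|\mathbf G_\ell\mathbf s_0\|^2=\mathrm{tr}\,\mathbf C_\ell$. By (7), $E\|\mathbf v_\ell(t)\|^2=O(t)$. Each return hop thus sends $\rho_\ell(t)$ times a vector of bounded second moment, and its energy tends to zero. □

### B. Proof of Lemma 1

We show by induction along the schedule that each sensor $k$ has the view it would have in the noise-free run with parameter $\boldsymbol\theta_k$. Consider the next sample on $\ell=(i,k)$. The sender transmits the corresponding entry of $\mathbf u_\ell(\boldsymbol\theta_i)$. This follows from the induction hypothesis if $i\ne0$, and from $\mathbf s_0=\boldsymbol\theta_0$ if $i=0$. By (12), the receiver obtains the corresponding entry of $\mathbf u_\ell(\boldsymbol\theta_k)$, as required. □

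In the averaging problem there are no sensing links. The same proof applies provided $[\boldsymbol\theta_k]_k=[\boldsymbol\theta_0]_k$ for all $k$, so that the initial views agree. Lemma 2 holds there under the same condition.

### C. Proof of Lemma 2

Set $\mathbf s_0:=\boldsymbol\theta_0$, $\mathbf m:=E[\mathbf n^*\mid\boldsymbol\theta_0]$, and $\alpha:=1/(\Lambda+2)$. Jensen's inequality gives $E[\mathbf m\mathbf m^T]\preceq\Lambda\mathbf I$. Since $\alpha(1+2\alpha)\Lambda=\Lambda(\Lambda+4)/(\Lambda+2)^2<1$,

$$\boldsymbol\Gamma:=\mathbf I-\alpha E[\mathbf n^*\mathbf n^{*T}]-2\alpha^2E[\mathbf m\mathbf m^T]\succeq\mathbf 0.$$

Take an independent $\mathbf g\sim\mathcal N(\mathbf 0,2\boldsymbol\Gamma)$. With a further independent draw, choose

$$\mathbf n=\begin{cases}\mathbf n^*&\text{with probability }\alpha,\\ \mathbf 0&\text{with probability }\tfrac12-\alpha,\\ \mathbf g-2\alpha\mathbf m&\text{with probability }\tfrac12.\end{cases}$$

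Then $E[\mathbf n\mid\mathbf s_0]=\alpha\mathbf m-\alpha\mathbf m=\mathbf 0$ and $E[\mathbf n\mathbf n^T]=\mathbf I$.

Discard the error in the third case. By Lemma 1, and because $\boldsymbol\theta_0$ and $\boldsymbol\theta_j$ have the same law, the MSE of sensor $j$ is at least

$$\alpha E\|\boldsymbol\phi_j(\boldsymbol\theta_j)-\mathbf Q\boldsymbol\theta_0\|^2+(\tfrac12-\alpha)E\|\boldsymbol\phi_j(\boldsymbol\theta_j)-\mathbf Q\boldsymbol\theta_j\|^2.$$

Minimizing pointwise over the value of $\boldsymbol\phi_j$ leaves $\alpha(1-2\alpha)E\|\mathbf Q(\boldsymbol\theta_j-\boldsymbol\theta_0)\|^2$, which is (13). □

### D. Proof of Lemma 3

Center and rotate $\mathbf u(\boldsymbol\theta)$ so that its entries $u_m$ are uncorrelated, with variances $\lambda_m$ and $\sum_m\lambda_m\le c$. Put $D:=c/(ep)$.

We use the reverse water-filling test channel [6, Ch. 10]. For each $m$ with $\lambda_m>D$, let $y_m$ be $u_m$ plus independent zero-mean Gaussian noise of variance $\lambda_mD/(\lambda_m-D)$. Collect these in $\mathbf y$, which may be empty. Let $\boldsymbol\theta'$ be a conditionally independent copy of $\boldsymbol\theta$ given $\mathbf y$. Its marginal law is $\mathcal N(\mathbf 0,\mathbf I_p)$.

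Estimate $u_m$ by $(1-D/\lambda_m)y_m$ if $\lambda_m>D$, and by zero otherwise. The errors are uncorrelated and have variances $\min(\lambda_m,D)$. The conditional mean has no larger error covariance, so

$$E[\Delta\mathbf u\,\Delta\mathbf u^T]=2E[\mathrm{Cov}(\mathbf u\mid\mathbf y)]\preceq2D\mathbf I.$$

The Gaussian maximum-entropy bound and the inequality $\ln x\le x/e$ give

$$I(\boldsymbol\theta;\mathbf y)\le\frac12\sum_{\lambda_m>D}\ln\frac{\lambda_m}{D}\le\frac{c}{2eD}=\frac p2.$$

The Gaussian distortion-rate bound [6, Ch. 10] states that every estimate of $\boldsymbol\theta$ from $\mathbf y$ has MSE at least $p\exp(-2I(\boldsymbol\theta;\mathbf y)/p)$. Hence

$$E\|\boldsymbol\theta'-\boldsymbol\theta\|^2=2E\|\boldsymbol\theta-E[\boldsymbol\theta\mid\mathbf y]\|^2\ge2p/e.\qquad\square$$

### E. Proof of Proposition 2

*i)* Let $V$ be the electrical potential for the conductances $c_\ell$, with $V_0=0$ and $V_j=1$. All its values lie in $[0,1]$. For each communication or sensing link $\ell=(i,k)$, put $\delta_\ell:=|V_i-V_k|$.

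Draw $\xi$ uniformly from $(0,1)$. Let $\mathcal S:=\{k:V_k>\xi\}$, and let $\partial\mathcal S$ be the set of links with exactly one end in $\mathcal S$. The set $\mathcal S$ contains $j$ but not $0$. Current flows outward on all its boundary links, and the total current is $1/r$. Thus

$$\sum_{\ell\in\partial\mathcal S}c_\ell\delta_\ell=\frac1r,\qquad\Pr[\ell\in\partial\mathcal S]=\delta_\ell. \tag{22}$$

For each of the finitely many possible sets $\mathcal S$, stack the vectors $\sqrt{\delta_\ell}\,\mathbf u_\ell(\boldsymbol\theta)$, $\ell\in\partial\mathcal S$. By (22), the resulting map has energy at most $1/r$. Conditionally on $\mathcal S$, draw the pair $(\boldsymbol\theta,\boldsymbol\theta')$ that Lemma 3 provides for this map. Set $\boldsymbol\theta_k:=\boldsymbol\theta'$ for $k\in\mathcal S$, and $\boldsymbol\theta_k:=\boldsymbol\theta$ otherwise. Every $\boldsymbol\theta_k$ is standard Gaussian, and $E\|\boldsymbol\theta_j-\boldsymbol\theta_0\|^2\ge2p/e$.

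The noise (12) equals $\pm(\mathbf u_\ell(\boldsymbol\theta')-\mathbf u_\ell(\boldsymbol\theta))$ on $\partial\mathcal S$, and vanishes elsewhere. Let $\Lambda:=2/(epr)$. For a test vector $\mathbf a$ with blocks $\mathbf a_\ell$, apply (14) to the vector with blocks $\pm\mathbf a_\ell/\sqrt{\delta_\ell}$, $\ell\in\partial\mathcal S$. This gives

$$E[(\mathbf a^T\mathbf n^*)^2\mid\mathcal S]\le\Lambda\sum_{\ell\in\partial\mathcal S}\frac{\|\mathbf a_\ell\|^2}{\delta_\ell}.$$

Averaging with (22) yields $E[\mathbf n^*\mathbf n^{*T}]\preceq\Lambda\mathbf I$. Lemma 2, with $\mathbf Q=\mathbf I$, now gives the lower bound

$$\frac{\Lambda}{(\Lambda+2)^2}\cdot\frac{2p}{e}=\frac{p^2r}{(1+epr)^2}.$$

For a feasible protocol we may take $c_\ell=tP_\ell$. To see this, consider noise independent of $\mathbf s_0$ that is zero with probability $1-\delta$ and $\mathcal N(\mathbf 0,\delta^{-1}\mathbf I)$ otherwise. It satisfies a3), so $(1-\delta)E\|\mathbf u_\ell(\mathbf s_0)\|^2\le tP_\ell$ for every $\delta\in(0,1)$. With these conductances, a2) gives $tr\to r_j$, and the asymptotic bound follows.

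*ii)* With $\mathbf C_\ell=(1-\delta)(P_\ell/p)\mathbf I_p$, we have

$$\mathbf M\succeq\frac{1-\delta}{\chi p}(\mathbf S+\mathbf L)\otimes\mathbf I_p\succ\mathbf 0.$$

By Proposition 1, RM-LS is feasible for large $t$, and $\lim_t t\,\mathrm{MSE}_j\le\chi p^2r_j/(1-\delta)$ for all $j$. Its MSE is the same under every law in a3). Let $\delta\downarrow0$. For $p=1$ or white regressors, take $\chi=1$. □

### F. Proof of Proposition 3

By linearity, $\mathbf u_\ell(\boldsymbol\theta)=\mathbf D_\ell\boldsymbol\theta$ and $\hat{\mathbf s}_j=\mathbf A_j\mathbf s_0+\mathbf T_j\mathbf n$. Feasibility gives $\|\mathbf D_\ell\|_F^2\le tP_\ell$ on communication links. Let $\mathbf T$ stack the $\mathbf T_j$, and put $\mathbf A:=\mathrm{bdiag}(\mathbf A_j)$. By a3), $\mathbf K(t)\succeq\mathbf T\mathbf T^T$ and $\mathrm{tr}\,\mathbf K(t)\ge\|\mathbf A-\mathbf I\|_F^2$.

Apply Lemma 1 with $\boldsymbol\theta_0=\mathbf 0$ and $\boldsymbol\theta_k=\mathbf a_k$. The noise (12) is a linear function $\mathbf N\mathbf a$ of the stacked $\mathbf a_k$, where

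$$\mathbf N^T\mathbf N=\mathrm{bdiag}(\boldsymbol\Phi_j(t))+\sum_\ell\mathbf b_\ell\mathbf b_\ell^T\otimes\mathbf D_\ell^T\mathbf D_\ell$$

and the sum runs over communication links. The lemma says that $\mathbf T\mathbf N=\mathbf A$. Therefore

$$\begin{bmatrix}t\mathbf K(t)&\mathbf A\\ \mathbf A^T&t^{-1}\mathbf N^T\mathbf N\end{bmatrix}\succeq\begin{bmatrix}\sqrt t\,\mathbf T\\ \mathbf N^T/\sqrt t\end{bmatrix}\begin{bmatrix}\sqrt t\,\mathbf T\\ \mathbf N^T/\sqrt t\end{bmatrix}^T\succeq\mathbf 0.$$

Along a subsequence with $t\mathbf K(t)\to\mathbf K$, we have $\mathbf A\to\mathbf I$. Along a further subsequence, each $t^{-1}\mathbf D_\ell^T\mathbf D_\ell$ converges to some $\mathbf C_\ell\succeq\mathbf 0$ of trace at most $P_\ell$. Passing to the limit gives (17). □

### G. Proof of Proposition 4

*Lower bound for all protocols.* Regard the links as edges of an undirected multigraph, and give each subgraph the weight $\prod_\ell P_\ell$ over its edges. For a spanning forest $F$ with two components, let $\omega(F)$ be its weight divided by the total weight of all spanning trees. Kirchhoff's formula, a case of the matrix-tree theorem in [5], states that

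$$r_{jk}=\sum_{F\text{ separating }j\text{ from }k}\omega(F).$$

Put $\kappa:=\sum_F\omega(F)$, and draw $F$ with probability $\omega(F)/\kappa$. Let $\mathbf x\in\{0,1\}^J$ indicate the component that does not contain sensor $1$. Then $\kappa E(x_j-x_k)^2=r_{jk}$. A quadratic form on $\mathbf 1^\perp$ is determined by its values at the vectors $\mathbf e_j-\mathbf e_k$. Hence, for any real $f_\ell$ and $\mathbf y:=\sum_\ell f_\ell\mathbf b_\ell$,

$$\kappa E(\mathbf y^T\mathbf x)^2=\mathbf y^T\mathbf L^\dagger\mathbf y\le\sum_\ell f_\ell^2/P_\ell. \tag{23}$$

The inequality is Thomson's principle [14, Ch. 2].

Let $\boldsymbol\theta$ and $\boldsymbol\theta'$ be independent standard Gaussian vectors, independent of $F$. Set $\boldsymbol\theta_k:=\boldsymbol\theta'$ if $x_k=1$, and $\boldsymbol\theta_k:=\boldsymbol\theta$ otherwise. Define $[\boldsymbol\theta_0]_k:=[\boldsymbol\theta_k]_k$. All these vectors are standard Gaussian.

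For a test vector $\mathbf a$, put $f_\ell:=\mathbf a_\ell^T(\mathbf u_\ell(\boldsymbol\theta')-\mathbf u_\ell(\boldsymbol\theta))$. Then $\mathbf a^T\mathbf n^*=-\mathbf y^T\mathbf x$. The noise-free energy bound of Appendix E gives $Ef_\ell^2\le2tP_\ell\|\mathbf a_\ell\|^2$. Applying (23) conditionally on $(\boldsymbol\theta,\boldsymbol\theta')$ shows that $E[\mathbf n^*\mathbf n^{*T}]\preceq(2t/\kappa)\mathbf I$.

Given $F$, the entries of $\boldsymbol\theta_j-\boldsymbol\theta_0$ are independent and centered. Entry $k$ has variance $2$ if $F$ separates $k$ from $j$, and is zero otherwise. Thus $E(J^{-1}\mathbf 1^T(\boldsymbol\theta_j-\boldsymbol\theta_0))^2=2\bar r_j/\kappa$. Lemma 2, with $\mathbf Q=J^{-1}\mathbf 1^T$ and $\Lambda=2t/\kappa$, proves i).

*Upper bounds.* Put $\mathbf g_\ell:=\mathbf L^\dagger\mathbf b_\ell$ and $\mathbf F_\ell:=\mathbf 1\mathbf g_\ell^T-\mathbf g_\ell\mathbf 1^T$. Let $\mathbf f_{\ell j}$ be column $j$ of $\mathbf F_\ell$. Since $[\mathbf F_\ell]_{mj}=\mathbf b_\ell^T\mathbf L^\dagger(\mathbf e_j-\mathbf e_m)$,

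$$\sum_\ell P_\ell[\mathbf F_\ell]_{mj}\mathbf b_\ell=\mathbf e_j-\mathbf e_m,\qquad\sum_\ell P_\ell[\mathbf F_\ell]_{mj}^2=r_{mj}. \tag{24}$$

For any $\mathbf a_1,\ldots,\mathbf a_J\in\mathbb R^J$, stacked in $\mathbf a$, the first identity implies

$$\mathbf 1^T\mathbf a_j=\sum_m[\mathbf a_m]_m+\sum_{\ell=(i,k)}P_\ell\mathbf f_{\ell j}^T(\mathbf a_i-\mathbf a_k). \tag{25}$$

Let $\boldsymbol\Pi_\ell$ be the orthogonal projector onto a subspace of dimension at most $q$ that contains $\mathbf f_{\ell j}$. For $0<\delta<1/2$, run RM-LS with

$$\mathbf h_k(t)=\delta^{-1/2}\mathbf e_k,\qquad\mathbf C_\ell=P_\ell\Big(\frac{1-2\delta}{q}\boldsymbol\Pi_\ell+\frac\delta J\mathbf I\Big).$$

Sensor $k$ supplies the observation $\delta^{-1/2}[\mathbf s_0]_k$ itself. By linearity and a3), omitting the observation noise cannot increase any error or energy. Here $\mathbf M\succ\mathbf 0$ and $\mathrm{tr}\,\mathbf C_\ell<P_\ell$. The Cauchy–Schwarz inequality, (24), and (25) give

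$$(\mathbf 1^T\mathbf a_j)^2\le\Big(J\delta+\frac{qJ^2\bar r_j}{1-2\delta}\Big)\mathbf a^T\mathbf M\mathbf a.$$

Maximizing over $\mathbf a$ and using Proposition 1 shows that the estimate $J^{-1}\mathbf 1^T\mathbf s_j(t)$ has

$$\limsup_t t\,\mathrm{MSE}_j\le\frac\delta J+\frac{q\bar r_j}{1-2\delta}.$$

Taking the span of $\mathbf f_{\ell j}$, with $q=1$, and letting $\delta\downarrow0$ proves ii). The span of $\mathbf 1$ and $\mathbf g_\ell$ contains $\mathbf f_{\ell j}$ for every $j$, so $q=2$ proves the first claim of iii). Since $\varrho:=\sum_{m,j}r_{mj}=2J\,\mathrm{tr}\,\mathbf L^\dagger$, it also proves the upper bound in (19).

*Lower bound for linear protocols.* Write $\mathbf u_\ell(\boldsymbol\theta)=\mathbf D_\ell\boldsymbol\theta$, and write the output of sensor $j$ as $\boldsymbol\alpha_j^T\mathbf s_0+\boldsymbol\beta_j^T\mathbf n$. Then

$$\mathrm{MSE}_j=\|\boldsymbol\alpha_j-J^{-1}\mathbf 1\|^2+\|\boldsymbol\beta_j\|^2.$$

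For each $j$, define vectors $\mathbf a_k^j$ by $[\mathbf a_k^j]_m:=(\mathbf e_k-\mathbf e_m)^T\mathbf L^\dagger(\mathbf e_j-\mathbf e_m)$. They satisfy $[\mathbf a_k^j]_k=0$, $[\mathbf a_j^j]_m=r_{mj}$, and $\mathbf a_i^j-\mathbf a_k^j=\mathbf f_{\ell j}$ for $\ell=(i,k)$.

Lemma 1, with $\boldsymbol\theta_0=\mathbf 0$ and $\boldsymbol\theta_k=\mathbf a_k^j$, gives $\boldsymbol\beta_j^T\mathbf n^j=\boldsymbol\alpha_j^T\mathbf a_j^j$, where $\mathbf n^j$ has blocks $-\mathbf D_\ell\mathbf f_{\ell j}$. Therefore

$$\frac\varrho J=\sum_j\big[\boldsymbol\beta_j^T\mathbf n^j-(\boldsymbol\alpha_j-J^{-1}\mathbf 1)^T\mathbf a_j^j\big]. \tag{26}$$

The matrix $\mathbf F_\ell$ is skew-symmetric, so its nonzero singular values occur in pairs and $\|\mathbf F_\ell\|^2\le\|\mathbf F_\ell\|_F^2/2$. Together with $\|\mathbf D_\ell\|_F^2\le tP_\ell$ and (24), this yields

$$\sum_j\|\mathbf n^j\|^2=\sum_\ell\|\mathbf D_\ell\mathbf F_\ell\|_F^2\le\frac{t\varrho}{2}.$$

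Applying the Cauchy–Schwarz inequality to (26), we conclude that

$$\frac1J\sum_j\mathrm{MSE}_j\ge\frac{\varrho^2/J^3}{t\varrho/2+\sum_{m,j}r_{mj}^2}=(1-o(1))\frac{4\,\mathrm{tr}\,\mathbf L^\dagger}{J^2t}.\qquad\square$$

## References

[1] H. Asnani, I. Shomorony, A. S. Avestimehr, and T. Weissman, "Network compression: Worst-case analysis," arXiv:1304.1828, 2013.

[2] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[3] P. Barooah and J. P. Hespanha, "Estimation on graphs from relative measurements," *IEEE Control Syst. Mag.*, vol. 27, 2007.

[4] T. Başar and Y.-W. Wu, "A complete characterization of minimax and maximin encoder-decoder policies for communication channels with incomplete statistical description," *IEEE Trans. Inf. Theory*, vol. 31, 1985.

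[5] S. Chaiken, "A combinatorial proof of the all minors matrix tree theorem," *SIAM J. Algebraic Discrete Methods*, vol. 3, 1982.

[6] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed. Wiley, 2006.

[7] I. Csiszár and P. Narayan, "The capacity of the arbitrarily varying channel revisited: Positivity, constraints," *IEEE Trans. Inf. Theory*, vol. 34, 1988.

[8] M. J. Fischer, N. A. Lynch, and M. Merritt, "Easy impossibility proofs for distributed consensus problems," *Distrib. Comput.*, vol. 1, 1986.

[9] M. Gastpar, "Uncoded transmission is exactly optimal for a simple Gaussian 'sensor' network," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[10] S. Kar and J. M. F. Moura, "Convergence rate analysis of distributed gossip (linear parameter) estimation: Fundamental limits and tradeoffs," *IEEE J. Sel. Topics Signal Process.*, vol. 5, 2011.

[11] S. Kar, J. M. F. Moura, and K. Ramanan, "Distributed parameter estimation in sensor networks: Nonlinear observation models and imperfect communication," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

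[12] Y.-H. Kim, A. Lapidoth, and T. Weissman, "Error exponents for the Gaussian channel with active noisy feedback," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] Z. Li, M. Sun, X. Yu, M. Lei, and S. Cai, "Optimal MSE decay exponent for distributed state estimation over Gaussian networks at high SNR," arXiv:2612.14530, 2026.

[14] R. Lyons and Y. Peres, *Probability on Trees and Networks*. Cambridge Univ. Press, 2016.

[15] G. Mateos and G. B. Giannakis, "Distributed recursive least-squares: Stability and performance analysis," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[16] N. Noorshams and M. J. Wainwright, "Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links," *IEEE J. Sel. Topics Signal Process.*, vol. 5, 2011.

[17] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

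[18] R. Rajagopal and M. J. Wainwright, "Network-based consensus averaging with general noisy channels," *IEEE Trans. Signal Process.*, vol. 59, 2011.

[19] J. P. M. Schalkwijk and T. Kailath, "A coding scheme for additive noise channels with feedback—I: No bandwidth constraint," *IEEE Trans. Inf. Theory*, vol. 12, 1966.

[20] I. D. Schizas, G. Mateos, and G. B. Giannakis, "Distributed LMS for consensus-based in-network adaptive processing," *IEEE Trans. Signal Process.*, vol. 57, 2009.

[21] I. D. Schizas, A. Ribeiro, and G. B. Giannakis, "Consensus in ad hoc WSNs with noisy links—Part I: Distributed estimation of deterministic signals," *IEEE Trans. Signal Process.*, vol. 56, 2008.

[22] L. Xiao, S. Boyd, and S.-J. Kim, "Distributed average consensus with least-mean-square deviation," *J. Parallel Distrib. Comput.*, vol. 67, 2007.

[23] A. Xu and M. Raginsky, "Information-theoretic lower bounds for distributed function computation," *IEEE Trans. Inf. Theory*, vol. 63, 2017.

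[24] X. Zhao, S.-Y. Tu, and A. H. Sayed, "Diffusion adaptation over networks under imperfect information exchange and non-stationary data," *IEEE Trans. Signal Process.*, vol. 60, 2012.
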